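# Lower Bounds for the Deep Galerkin Loss for Parabolic PDEs with Nonsmooth Interaction Functions: The Critical Hölder Exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least Deep Galerkin loss of networks with one hidden layer of $N$ units and unrestricted weights. The problem is the Dirichlet problem for $u_t=\Delta u+f(u)$ in a smooth bounded domain of $\mathbb R^d$, with a fixed nonzero initial function of class $C_0^\infty$. For $f$ in the unit ball of $C^\alpha$, $1/3\le\alpha\le1$, the worst-case loss is at least $cN^{-2\alpha/d}$ for every $C^2$ activation, and a specially constructed smooth sigmoid attains this order. For that sigmoid the exponent $1/3$ is critical. If $\alpha<1/3$, the squared error of best $H^{2,1}$-approximation of the solution still has worst-case order $N^{-2\alpha/d}$, but the loss is smaller by a power of $N$. For $d\ge2$ and merely continuous $f$, the loss can decay arbitrarily slowly.

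**2020 Mathematics Subject Classification.** 35K58, 41A25, 41A30, 68T07.

**Key words and phrases.** Semilinear heat equation, residual minimization, ridge functions, lower bounds, Hölder nonlinearity.

## 1 Introduction

The Deep Galerkin Method [15] solves a PDE by minimizing its squared residual over neural networks. Kapustyan, Korol, Nesterenko and Skrynyk [5] proved that, for semilinear heat equations with a continuous interaction function of one-sided linear growth, one hidden layer can drive this loss to zero. Their proof smooths the equation and approximates its solution, and it gives no rate. Known upper bounds for the residual, such as those in [2], also pass through approximation of a solution. The consistency theory for parabolic inclusions in [4] does not address rates. The lower bounds in [14] concern operator networks whose weights depend continuously on the nonlinearity.

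The closest lower bounds come from approximation by sums of ridge functions. Maiorov [10] found the order for Sobolev balls. Oskolkov [12] and Konovalov, Leviatan and Maiorov [6] treated radial functions. Fourier arguments for special weights on the whole space appear in [3, 16]. These results concern a target that is given in advance. In the residual $v_t-\Delta v-f(v)$, the target $f(v)$ moves with the network.

In this paper, we determine how far the approximation theorem of [5] can be made quantitative. On Hölder classes with exponent $\alpha\ge1/3$, moving the target gains nothing in order. For $\alpha<1/3$ and a suitable activation, a network gains a power of its width by slightly deforming the level sets of the solution.

## 2 Statement of the problem

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain with $C^\infty$ boundary. Put $Q=(0,T)\times\Omega$ and $L=\partial_t-\Delta$. We consider
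$$Lu=f(u)\ \text{ in }Q,\qquad u|_{\partial\Omega}=0,\qquad u|_{t=0}=u_0,\tag{2.1}$$
where $u_0\in C_0(\Omega)\cap H_0^1(\Omega)$ is fixed and $u_0\ne0$. All our functions $f$ are bounded and continuous, with $f(0)=0$. Hence mild solutions exist [5, Theorem 3.1]. The loss is
$$J_f(v)=\|Lv-f(v)\|_{L^2(Q)}^2+\|v\|^2_{L^2((0,T)\times\partial\Omega)}+\|v(0,\cdot)-u_0\|^2_{L^2(\Omega)}.$$

Write $D=d+1$ and $z=(t,x)$. For $\sigma\in C^2(\mathbb R)$, let $W^N$ be the set of all functions $\sum_{i=1}^N c_i\sigma(a_i\cdot z+b_i)$. Let $\mathcal R_N$ be the set of all sums $\sum_{i=1}^Ng_i(a_i\cdot z)$ with continuous $g_i$ and unit vectors $a_i$. If $v\in W^N$, then $Lv\in\mathcal R_N$.

The space $H^{2,1}$ is normed by the $L^2$-norms of $v,v_t,\nabla_xv,\nabla_x^2v$. For $0<\alpha\le1$, put
$$\mathcal F_\alpha=\{f:\ f(0)=0,\ |f|\le1,\ |f(s)-f(s')|\le|s-s'|^\alpha\},$$
$$\mathcal E_N(\alpha)=\sup_{f\in\mathcal F_\alpha}\inf_{v\in W^N}J_f(v),\qquad \mathcal A_N(\alpha)=\sup_{f\in\mathcal F_\alpha}\sup_u\inf_{v\in W^N}\|u-v\|^2_{H^{2,1}(Q)},$$
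where $u$ runs over the mild solutions of (2.1).

We prove the following results.

1. For every $\sigma\in C^2$ and $0<\alpha\le1$ (Theorem 3.5),
$$\mathcal E_N(\alpha)\ge cN^{-\frac{2\alpha}{d-1+\min\{1,3\alpha\}}},\qquad \mathcal A_N(\alpha)\ge cN^{-\frac{2\alpha}d}.$$
2. If $d\ge2$, a single continuous $f$ makes $\inf_{W^N}J_f$ decay no faster than a prescribed null sequence, for all $\sigma\in C^2$ at once (Theorem 3.5). Thus no rate can be added to [5, Theorem 3.4].
3. There is an increasing $C^\infty$ sigmoid $\sigma_*$ such that, for $\sigma=\sigma_*$ and $u_0\in C_0^\infty(\Omega)$, we have $\mathcal A_N(\alpha)\asymp N^{-2\alpha/d}$ for all $0<\alpha\le1$, whereas
$$\mathcal E_N(\alpha)\asymp N^{-2\alpha/d}\quad\text{if and only if}\quad\alpha\ge\tfrac13 .$$
For $\alpha<1/3$, the gain is a power of $N$ (Theorems 3.7 and 3.8).

We do not determine the exact order of $\mathcal E_N(\alpha)$ for $\alpha<1/3$. We also do not claim that standard activations attain the lower bounds.

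Below, $\nabla$ is the space-time gradient and $\|\cdot\|$ is the $L^2$-norm. The Fourier transform is unitary, and the *spectrum* of a function is the support of its transform. We use the standard $L^2$, $L^p$ and Schauder estimates, global and interior, for linear parabolic equations [7, Chapters III, IV].

## 3 Main results

First, we construct test functions that are orthogonal to given ridge functions. Such functions are known in tomography as ghosts [8, 9]. The polynomial below is the usual device from lower bounds for cubature, whose connection with ridge approximation goes back to [12].

**Theorem 3.1.** *Let $r>0$, $n\in\mathbb N$ and $a_1,\dots,a_N\in\mathbb S^d$. There are functions $P:\mathbb S^d\to[0,1]$ and $H:[0,\infty)\to[0,1]$ satisfying*
$$\int_{\mathbb S^d}(1-P)\le C_dNn^{-d},\qquad H(\rho)\le\frac{r\rho}n,\qquad 1-H(\rho)\le\frac{32n^2}{r^2\rho^2},\tag{3.1}$$
*with the following property. If $\varphi\in L^2(\mathbb R^D)$ has compact support and $\hat\Phi(\zeta)=P(\zeta/|\zeta|)H(|\zeta|)\hat\varphi(\zeta)$, then $\Phi$ is supported within distance $r$ of $\operatorname{supp}\varphi$ and is orthogonal to every continuous function $g(a_i\cdot z)$.*

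*Proof.* The real homogeneous polynomials of degree $n$ on $\mathbb R^D$ form a space of dimension $n'=\binom{n+d}d$. Choose a basis $\{p_k\}$, orthonormal for normalized measure on the sphere, such that all but at most $N$ of its elements vanish at every $a_i$. By rotation invariance, $\sum p_k^2=n'$ on the sphere. Let $P$ be the sum of $p_k^2/n'$ over the vanishing elements. Then $P(a_i)=0$, and the first inequality holds.

Put $y=r\rho/(4n)$, $s=(\sin y/y)^2$ and
$$H(\rho)=\sum_{k=n}^{2n}\binom{2n}k(1-s)^ks^{2n-k}.$$
This is a binomial probability. Markov's inequality gives $H\le2(1-s)\le y^2$ and $1-H\le2s\le2y^{-2}$. Together with $H\le1$, these imply the other two inequalities.

The function $H$ is even and entire of exponential type at most $r$, and it vanishes to order at least $2n$ at zero. Hence $P(\zeta)H(|\zeta|)|\zeta|^{-2n}$ is entire of exponential type at most $r$ and is bounded on $\mathbb R^D$. The Paley–Wiener–Schwartz theorem gives the assertion about the support. Finally, $\hat\Phi$ vanishes on the line $\mathbb Ra_i$. Therefore $\Phi$ has zero integral over almost every hyperplane orthogonal to $a_i$. $\square$

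Second, we show that the Fourier energy of $e^{i\lambda v}$ cannot concentrate in few directions. We begin with a fixed time.

**Theorem 3.2.** *Let $I\subset\mathbb R^d$ be a closed unit cube, $C_0\ge1$ and $\varepsilon>0$. There are $\eta,C_\varepsilon>0$ with the following property. Suppose that $A$ is a symmetric matrix with $|A|,|A^{-1}|\le C_0$, that $\psi\in C^2(I)$ is real with $\|\nabla_x^2\psi-A\|_{L^2(I)}\le\eta$, and that $\mu\ge1$. Then some $g\in L^2(\mathbb R^d)$ satisfies*
$$\|1_Ie^{i\mu\psi}-g\|\le\varepsilon,\qquad\|\hat g\|_\infty\le C_\varepsilon\mu^{-d/2}.$$

*Proof.* Let $\eta\le1$, and let $\mathcal M$ be the maximal function of $1_I|\nabla_x^2\psi-A|$. For $w=\nabla_x\psi-Ax$ we have the pointwise inequality (see [1])
$$|w(x)-w(x')|\le C|x-x'|(\mathcal M(x)+\mathcal M(x')).$$
For a small $c$, the set $E=I\cap\{\mathcal M\le c\}$ therefore satisfies $|I\setminus E|\le C\eta^2$ and
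$$|\nabla_x\psi(x)-\nabla_x\psi(x')|\ge\frac{|x-x'|}{2C_0},\qquad x,x'\in E.\tag{3.2}$$

Fix a small $\theta>0$ and divide $I$ into cubes $I_k$ of side $h\in[\frac12\theta\mu^{-1/2},\theta\mu^{-1/2}]$. Discard the cubes with $|E\cap I_k|<|I_k|/2$. Their total measure is at most $C\eta^2$.

In each remaining cube, the Poincaré inequality and averaging over $E\cap I_k$ give a point $x_k\in E\cap I_k$ such that $\xi_k=\nabla_x\psi(x_k)$ satisfies
$$\|\nabla_x\psi-\xi_k\|_{L^2(I_k)}\le Ch\|\nabla_x^2\psi\|_{L^2(I_k)}.$$
Hence some real affine function $l_k$ with gradient $\xi_k$ satisfies $\|\psi-l_k\|_{L^2(I_k)}\le Ch^2\|\nabla_x^2\psi\|_{L^2(I_k)}$.

Let $0\le\chi\le1$ be a smooth cutoff supported inside $I$, let $\chi_k$ be its rescaling to $I_k$, and put $g=\sum\chi_ke^{i\mu l_k}$. Then
$$\|1_Ie^{i\mu\psi}-g\|\le C\eta+C\theta^2+\|1-\chi\|_{L^2(I)}\le\varepsilon$$
for suitable $\eta,\theta,\chi$. By (3.2), every unit ball contains at most $C\theta^{-2d}$ of the points $h\mu\xi_k$. Thus
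$$|\hat g(\xi)|\le h^d\sum_k|\hat\chi(h\xi-h\mu\xi_k)|\le C_\varepsilon\mu^{-d/2}.\qquad\square$$

Let $B\subset\mathbb R^D$ be a closed cube with sides parallel to the axes. We call a real function $u\in C^3(B)$ *admissible with constant* $C_0$ if, on $B$,
$$\begin{gathered}\|u\|_{C^3}\le C_0,\qquad|(\nabla_x^2u)^{-1}|\le C_0,\qquad|\nabla u(z)-\nabla u(z')|\ge C_0^{-1}|z-z'|,\\ \big|u_t-\nabla_xu_t\cdot(\nabla_x^2u)^{-1}\nabla_xu\big|\ge C_0^{-1}.\end{gathered}\tag{3.3}$$
In particular, $|\nabla u|\ge2c_0$ for some $c_0>0$ depending only on $C_0$ and $d$. In the next two theorems, the constants depend on $u$ only through $B$ and $C_0$.

**Theorem 3.3.** *Let $u$ be admissible and $\varepsilon>0$. There are $c_\varepsilon,C_\varepsilon>0$ with the following property. If $v\in C^2(B)$ is real and*
$$\lambda^{-1/3}\le a\le c_\varepsilon,\qquad\|v-u\|_{H^{2,1}(B)}\le a,$$
*then, for every measurable $\gamma:\mathbb S^d\to[0,1]$, the function $\varphi=1_Be^{i\lambda v}$ satisfies*
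$$\int_{|\zeta|<c_0\lambda}|\hat\varphi|^2\le\varepsilon,\qquad\int\gamma\Big(\frac\zeta{|\zeta|}\Big)|\hat\varphi|^2\,d\zeta\le\varepsilon+C_\varepsilon\lambda a^3\int_{\mathbb S^d}\gamma.\tag{3.4}$$

*Proof.* We choose, in this order, a cutoff $\chi$, a large $M$, a small $\varepsilon'$, a large $K$, and finally $c_\varepsilon$. Put $\delta=v-u$.

*Step 1: localization.* Divide $B$ into cubes $B_j$ of side $\ell\in[Ka,2Ka]$ with centres $z_j$. Then $\lambda\ell^3\ge1$. Let $0\le\chi\le1$ be a smooth cutoff inside the unit cube, and let $\chi_j$ be its rescaling to $B_j$. Put $\varphi_j=\chi_je^{i\lambda v}$ and $p_j=\nabla u(z_j)$. The function $Z=\sum_j|\nabla\varphi_j-i\lambda p_j\varphi_j|$ satisfies
$$\|Z\|\le C_\chi(\ell^{-1}+\lambda\ell+\lambda a)\le C_\chi\lambda\ell.$$

Take a Schwartz function $k$ with integral $1$ and spectrum in the unit ball. Put
$$k_j(z)=(M\lambda\ell)^Dk(M\lambda\ell z)e^{i\lambda p_j\cdot z},\qquad\varphi'=\sum_jk_j*\varphi_j.$$
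Since
$$\sum_j|\varphi_j(z)-e^{i\lambda p_j\cdot h}\varphi_j(z-h)|\le|h|\int_0^1Z(z-sh)\,ds,$$
we have $\|\sum\varphi_j-\varphi'\|\le C_\chi/M$. Choose $\chi$ and $M$ so that $\|\varphi-\varphi'\|^2\le\varepsilon/4$.

The spectrum of $k_j*\varphi_j$ lies in the ball $U_j$ with centre $\lambda p_j$ and radius $M\lambda\ell$. For small $c_\varepsilon$, these balls avoid $\{|\zeta|<c_0\lambda\}$. This proves the first inequality in (3.4).

The points $p_j$ are bounded and $\ell/C_0$-separated. Hence each point lies in at most $CM^D$ of the balls, and each ray from the origin meets at most $CM^d/\ell$ of them. In particular,
$$\int\gamma|\hat\varphi|^2\le\frac\varepsilon2+CM^D\sum_j\int_{U_j}\gamma|\hat\varphi_j|^2.$$
It suffices to construct functions $\Psi_j$ such that
$$\sum_j\|\hat\varphi_j-\Psi_j\|^2\le C(\varepsilon'^2+K^{-1}),\qquad\int_{\{\rho>0:\ \rho\theta\in U_j\}}|\Psi_j(\rho\theta)|^2\rho^d\,d\rho\le C'\lambda\ell^4\tag{3.5}$$
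for every $\theta\in\mathbb S^d$. Here $C$ must be independent of $\varepsilon'$ and $K$, while $C'$ may depend on $\chi,M,\varepsilon'$. Indeed, polar coordinates then give
$$\sum_j\int_{U_j}\gamma|\Psi_j|^2\le C'\lambda\ell^3\int_{\mathbb S^d}\gamma,$$
and (3.4) follows for small $\varepsilon'$ and large $K$.

*Step 2: good times.* Fix $j$ and translate $z_j$ to the origin. Let $I_j$ be the spatial section of $B_j$. Put $A=\nabla_x^2u(z_j)$, $b=\nabla_xu_t(z_j)$ and
$$q_j(t)=\ell^{-d}\int_{I_j}(|\delta_t|^2+|\nabla_x^2\delta|^2)\,dx,\qquad|t|<\ell/2.$$
Call $t$ *good* if the uncentred maximal function of $q_j$ at $t$ is at most $a\ell$. By the weak-type inequality,
$$\sum_j\ell^d\,|\{\text{bad times of }B_j\}|\le\frac{Ca^2}{a\ell}\le\frac CK.\tag{3.6}$$

Let $\varrho_\ell$ be a fixed smooth probability density supported inside the unit cube, rescaled to $I_j$. Put
$$\beta(t)=\int\varrho_\ell(x)(\nabla_xv(t,x)-Ax)\,dx.$$
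Then
$$\beta'=\int\varrho_\ell\nabla_xu_t-\int\delta_t\nabla_x\varrho_\ell=b+O(\ell+\ell^{-1}q_j^{1/2}).$$
Thus, for good $t,t'$,
$$|\beta(t)-\beta(t')-b(t-t')|\le C(\ell+K^{-1/2})|t-t'|.\tag{3.7}$$
At a good time we have $q_j\le\ell^2$. With the Poincaré inequality, this gives
$$\|\nabla_x^2v-A\|_{L^2(I_j)}\le C\ell^{1+d/2},\qquad\|\nabla_xv-Ax-\beta\|_{L^2(I_j)}\le C\ell^{2+d/2}.\tag{3.8}$$

*Step 3: the spatial Fourier transform.* Write the transform of $\varphi_j(t,\cdot)$ as $e^{-iS(t,\xi)}G(t,\xi)$, where
$$S(t,\xi)=\frac1{2\lambda}A^{-1}(\xi-\lambda\beta(t))\cdot(\xi-\lambda\beta(t)).$$
The spatial transform of $(-i\nabla_x-\lambda Ax-\lambda\beta)\varphi_j$ equals $-i\lambda e^{-iS}A\nabla_\xi G$. By (3.8) and $\ell^{-1}\le\lambda\ell^2$, at good times we get
$$\|\nabla_\xi G(t,\cdot)\|\le C_\chi\ell^{2+d/2}.\tag{3.9}$$

For small $c_\varepsilon$, (3.8) allows us to apply Theorem 3.2 with $\psi(y)=\ell^{-2}v(t,\ell y)$, $\mu=\lambda\ell^2$ and accuracy $\varepsilon'$. Multiplication by $\chi(t/\ell,\cdot)$ preserves its conclusion, up to a constant in the bound for $\hat g$. Hence $G(t,\cdot)$ is within $\varepsilon'\ell^{d/2}$ in $L^2$ of a function bounded by $C'\lambda^{-d/2}$. We may take this function to be $G$ with its modulus truncated at that level.

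Mollify the truncation in $\xi$ at scale $\varepsilon'C_\chi^{-1}\ell^{-2}$. By (3.9), the result $\tilde G$ satisfies
$$\|G(t,\cdot)-\tilde G(t,\cdot)\|\le2\varepsilon'\ell^{d/2},\qquad|\nabla_\xi^k\tilde G|\le C'\lambda^{-d/2}\ell^{2k},\quad k=0,1,2.\tag{3.10}$$
Define
$$\Psi_j(\omega,\xi)=(2\pi)^{-1/2}\int_{\text{good }t}e^{-i\omega t-iS(t,\xi)}\tilde G(t,\xi)\,dt.$$
Plancherel's theorem, (3.6) and (3.10) give the first inequality in (3.5).

*Step 4: integration along a ray.* Suppose that the ray in direction $\theta=(\theta_0,\theta')$ meets $U_j$. Then $\theta=p_j/|p_j|+O(M\ell)$. For $(\omega,\xi)=\rho\theta$, the phase $\omega t+S$ is the sum of a function of $\rho$, a function of $t$, and $\rho y(t)$, where
$$y(t)=\theta_0t-A^{-1}\theta'\cdot\beta(t).$$
Take $K$ large and $c_\varepsilon$ small. The last condition in (3.3) and (3.7) then give $|y(t)-y(t')|\ge c|t-t'|$ for good $t,t'$.

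Choose a smooth cutoff $0\le\vartheta(\rho)\le1$ which equals $1$ where $\rho\theta\in U_j$, has support of length at most $CM\lambda\ell$, and satisfies $|\vartheta^{(k)}|\le C(\lambda\ell)^{-k}\le C\ell^{2k}$. Expand $|\Psi_j|^2$ as a double integral in time and integrate by parts twice in $\rho$. By (3.10),
$$\int\vartheta|\Psi_j(\rho\theta)|^2d\rho\le C'\lambda^{-d}\,\lambda\ell\iint_{|t|,|t'|<\ell/2}\min\Big\{1,\frac{\ell^4}{|t-t'|^2}\Big\}\,dt\,dt'\le C'\lambda^{1-d}\ell^4.$$
Since $\rho\le C\lambda$ on $U_j$, this proves (3.5). $\square$

Let $B'$ be the cube concentric with $B$ and with twice its side.

**Theorem 3.4.** *Let $u$ be admissible on $B$. There are $c,C>0$ with the following property. If $v\in C^2(B')$ is real and*
$$\lambda^{-1/3}\le a\le c,\qquad\|v-u\|_{H^{2,1}(B)}\le a,\qquad N\le c\lambda^{d-1}a^{-3},$$
*then, for all $h\in\mathcal R_N$ and $g\in H^1(B')$,*
$$\|\sin\lambda v+g-h\|_{L^2(B')}\ge c-C\lambda^{-1}\|g\|_{H^1(B')}.$$

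*Proof.* Fix a small $\varepsilon$. Apply Theorem 3.1 to $\varphi=1_Be^{i\lambda v}$ and the directions of $h$, with $r$ equal to half the side of $B$. Take $n=\lfloor c'\lambda\rfloor$, where $c'=c'(\varepsilon)$ is so small that $1-H\le\varepsilon$ on $[c_0\lambda,\infty)$. Then $\Phi$ is supported in $B'$, is orthogonal to $h$, and satisfies $\|\Phi\|\le|B|^{1/2}$. By (3.1) and (3.4),
$$\|\Phi-\varphi\|^2\le\int\big((1-P)+(1-H)\big)|\hat\varphi|^2\le C\varepsilon+C_\varepsilon a^3N\lambda^{1-d}\le C\varepsilon,$$
provided that $c$ is small.

Put $q=\nabla u/|\nabla u|^2$, so that $1=q\cdot\nabla v-q\cdot\nabla(v-u)$. Integration by parts gives $\int_B\cos2\lambda v=O(\lambda^{-1}+a)$. Consequently,
$$\Big|\int_{B'}\bar\Phi\sin\lambda v\Big|\ge\int_B\sin^2\lambda v-C\sqrt\varepsilon\ge\frac{|B|}4.$$
Extending $g$ to $H^1(\mathbb R^D)$ and using $H(\rho)\le r\rho/n$, we also get $|\int g\bar\Phi|\le C\lambda^{-1}\|g\|_{H^1(B')}$. The Cauchy–Schwarz inequality completes the proof. $\square$

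We now return to problem (2.1).

**Theorem 3.5.** *Let $0\ne u_0\in C_0(\Omega)\cap H_0^1(\Omega)$ and $0<\alpha\le1$. There is $c=c(\Omega,T,u_0,\alpha)>0$ such that, for all $\sigma\in C^2(\mathbb R)$ and $N\ge1$,*
$$\mathcal E_N(\alpha)\ge cN^{-\frac{2\alpha}{d-1+\min\{1,3\alpha\}}},\qquad\mathcal A_N(\alpha)\ge cN^{-\frac{2\alpha}d}.$$
*Moreover, let $d\ge2$ and $\varepsilon_N\to0$. Then there are a bounded continuous $f$ with $f(0)=0$ and a number $N_0$ such that $\inf_{W^N}J_f\ge\varepsilon_N$ for all $N\ge N_0$ and all $\sigma\in C^2(\mathbb R)$.*

*Proof. Step 1: an admissible cube.* Let $U=e^{t\Delta}u_0$. This function is real analytic in $(0,\infty)\times\Omega$. Consider the product of
$$\det\nabla_x^2U,\qquad\det\nabla^2U,\qquad U_t\det\nabla_x^2U-\nabla_xU_t\cdot\operatorname{adj}(\nabla_x^2U)\nabla_xU,\qquad U_{x_1}.$$
We claim that it does not vanish identically.

Let $\phi$ be the first nonzero projection of $u_0$ onto an eigenspace of the Dirichlet operator $-\Delta$, and let $\nu>0$ be the eigenvalue. As $s\to\infty$, the functions $e^{\nu s}U(s+t,x)$ converge to $e^{-\nu t}\phi(x)$ locally with all derivatives. The product is a homogeneous polynomial in the derivatives, so it suffices to check the claim for this limit.

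Changing the sign if necessary, assume that $\max\phi>0$. For small $\epsilon>0$, the function $\phi+\epsilon|x|^2$ has an interior maximum point at which $\phi>0$ and $\nabla_x^2\phi$ is negative definite. At some nearby point these properties persist and $\phi_{x_1}\ne0$. There
$$\phi-\nabla_x\phi\cdot(\nabla_x^2\phi)^{-1}\nabla_x\phi>0.$$
At $t=0$, the second and third factors equal this number multiplied by $\nu^2\det\nabla_x^2\phi$ and by $-\nu\det\nabla_x^2\phi$, respectively. The claim follows.

By analyticity, the product is nonzero somewhere in $Q$. Hence there is a cube $B$ with $B'\subset Q$ such that $U$ is admissible on $B$ and $U_{x_1}\neq0$ on $B'$.

*Step 2: the loss.* Suppose that $|f|\le b_0$ and
$$f(s)=f_0(s)+b\sin\lambda s+f_1(s),\qquad0<b\le b_0.$$
Let $v\in W^N$ satisfy $J_f(v)\le b_0^2$. Then $\|Lv\|_{L^2(Q)}\le Cb_0$.

Test $v-U$ against the solution of the backward Dirichlet heat problem with source $v-U$ and zero terminal value. The $H^{2,1}$-norm of this solution, and hence the $L^2$-norms of its normal derivative and its initial value, are at most $C\|v-U\|_{L^2(Q)}$. Green's formula gives $\|v-U\|_{L^2(Q)}\le Cb_0$. The interior estimate then gives
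$$\|v-U\|_{H^{2,1}(B')}\le C_1b_0.$$

Put $a=\max\{C_1b_0,\lambda^{-1/3}\}$ and apply Theorem 3.4 with $h=Lv/b$ and $g=f_0(v)/b$. If $a\le c$ and $N\le c\lambda^{d-1}a^{-3}$, then
$$J_f(v)^{1/2}\ge cb-C\lambda^{-1}\|f_0\|_{C^1(\mathbb R)}-C\|f_1\|_\infty.\tag{3.11}$$
We may assume $c\le1$. Then (3.11) also holds when $J_f(v)>b_0^2$, so it holds for every $v\in W^N$.

The function
$$f(s)=b\sin\lambda s,\qquad b=\tfrac12\lambda^{-\alpha},\qquad\lambda\ge1,\tag{3.12}$$
belongs to $\mathcal F_\alpha$. Take $b_0=b$ and $\lambda=C_2N^{1/(d-1+\min\{1,3\alpha\})}$ with $C_2$ large. Then (3.11) gives the bound for $\mathcal E_N$.

*Step 3: approximation of the solution.* Let $u$ solve (2.1) with the function (3.12). It is smooth in $Q$, and
$$\|u-U\|_{H^{2,1}(Q)}+\|\nabla_x(u-U)\|_\infty\le Cb.$$
Choose a smooth cutoff $\chi$ supported in $B'$ and equal to $1$ near $B$. For large $\lambda$, the function $q=\chi/u_{x_1}$ is bounded in $L^2(0,T;H^1(\Omega))$, and
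$$\chi\sin\lambda u=\lambda^{-1}\big(q_{x_1}\cos\lambda u-(q\cos\lambda u)_{x_1}\big).$$
Let $w$ solve $Lw=\chi f(u)$ with zero initial and boundary data. The right-hand side is $O(b/\lambda)$ in $L^2(0,T;H^{-1}(\Omega))$, so $\|w\|\le Cb/\lambda$.

The function $\tilde u=u-w$ solves the homogeneous heat equation near $B$, and $\|\tilde u-U\|\le Cb$. Hence $\|\tilde u-U\|_{C^3(B)}\le Cb$. For large $\lambda$, it follows that $\tilde u$ is admissible with a constant independent of $\lambda$. Moreover, $\|\sin\lambda u-\sin\lambda\tilde u\|\le Cb$.

Apply Theorem 3.4 with $\tilde u$ in place of both $u$ and $v$, and with $a=\lambda^{-1/3}$. For $\lambda=C_2N^{1/d}$ with $C_2$ large, we obtain
$$\|L(u-v)\|_{L^2(Q)}=\|f(u)-Lv\|_{L^2(Q)}\ge cb-Cb^2\ge c'N^{-\alpha/d}\qquad\text{for all }v\in W^N.\tag{3.13}$$
This proves the bound for $\mathcal A_N$.

*Step 4: arbitrarily slow decay.* Let $d\ge2$, and let $c,C$ be the constants in (3.11). Fix $b_0>0$ with $a:=C_1b_0\le c$. Choose a geometric sequence $b_k>0$ such that
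$$\sum_{k\ge1}b_k\le b_0,\qquad C\sum_{j>k}b_j\le\frac{cb_k}4.$$
Put $f(s)=\sum_{k\ge1}b_k\sin\lambda_ks$ and $N_k=\lfloor c\lambda_k^{d-1}a^{-3}\rfloor$. We choose $\lambda_k\ge a^{-3}$ successively, so large that $N_k$ is strictly increasing and
$$\frac C{\lambda_k}\Big\|\sum_{j<k}b_j\sin(\lambda_j\,\cdot)\Big\|_{C^1}\le\frac{cb_k}4,\qquad\sup_{N>N_k}\varepsilon_N\le\Big(\frac{cb_{k+1}}2\Big)^2.$$
If $N_k<N\le N_{k+1}$, then (3.11) with $\lambda=\lambda_{k+1}$ gives $\inf_{W^N}J_f\ge(cb_{k+1}/2)^2\ge\varepsilon_N$. $\square$

Next, we turn to upper bounds. Following an idea of Maiorov and Pinkus [11], we store a dense family of profiles in one activation. Let $\{p_k\}_{k\ge1}$ enumerate the polynomials with rational coefficients. Take $\chi\in C_0^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and put
$$\sigma_*(s)=\tanh s+\sum_{k\ge1}c_k(\chi p_k)(s-4k).$$
The numbers $c_k>0$ are chosen so small that $\sigma_*'>0$ and $\sigma_*(\pm\infty)=\pm1$. For $|s|\le1$, we have
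$$\sigma_*(s+4k)+\sigma_*(-s-4k)=c_kp_k(s).$$
Thus, for $\sigma=\sigma_*$, every sum of $N$ polynomial ridge functions lies in the $C^2(\bar Q)$-closure of $W^{2N}$.

**Theorem 3.6.** *Let $\sigma=\sigma_*$, $1\le m\le\lambda$ and $\nu\in\mathbb S^d$. Suppose that a real function $w\in L^2(\mathbb R^D)$ has spectrum in $\{|\zeta|\le\lambda,\ |\zeta\cdot\nu|\le m\}$. Then there are $N\le Cm\lambda^{d-1}$ and $v\in W^N$ such that*
$$\|w-v\|_{C^2(\bar Q)}\le C\lambda^{D+2}e^{-m}\|w\|,$$
*where $C$ depends only on $Q$.*

*Proof.* Use orthogonal coordinates $(y,z')\in\mathbb R\times\mathbb R^d$ with $y=\nu\cdot z$. In the Fourier inversion formula, replace $e^{i(\zeta\cdot\nu)y}$ and $e^{i\zeta'\cdot z'}$ by their Taylor polynomials of degrees $m'=\lceil Cm\rceil$ and $n=\lceil C\lambda\rceil$. Taking the real part gives a polynomial with the stated accuracy, of degree at most $m'$ in $y$ and at most $n$ in $z'$.

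There are $\binom{n+d-1}{d-1}$ directions $b_j$ such that every polynomial of degree at most $n$ in $z'$ is a sum of polynomials in the variables $b_j\cdot z'$ (see [13]). Our polynomial therefore has the form
$$\sum_j\sum_{k\le m'}y^kg_{jk}(b_j\cdot z').$$
If $G^{(k)}=g_{jk}$, then $y^kg_{jk}(b_j\cdot z')=\partial_h^kG(b_j\cdot z'+hy)|_{h=0}$. Finite differences approximate this derivative in $C^2(\bar Q)$ arbitrarily well. For each $j$, they use only the $m'+1$ linear forms $b_j\cdot z'+lhy$, $0\le l\le m'$. $\square$

**Theorem 3.7.** *Let $\sigma=\sigma_*$, $u_0\in C_0^\infty(\Omega)$ and $0<\alpha\le1$. Then*
$$\mathcal A_N(\alpha)+\mathcal E_N(\alpha)\le CN^{-2\alpha/d},\qquad C=C(\Omega,T,u_0,\alpha).$$

*Proof.* Let $u$ be a mild solution with $f\in\mathcal F_\alpha$. Then $\|u\|_{H^{2,1}(Q)}\le C$. For $\lambda\ge1$, let $f_\lambda$ be the piecewise linear interpolant of $f$ on $\lambda^{-1}\mathbb Z$. Let $w$ solve $Lw=f_\lambda(u)$ with the initial and boundary data of $u$. Since $|f-f_\lambda|\le\lambda^{-\alpha}$, we have $\|u-w\|_{H^{2,1}}\le C\lambda^{-\alpha}$.

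The Lipschitz constant of $f_\lambda$ is at most $\lambda^{1-\alpha}$, and $f_\lambda(0)=0$. Hence $f_\lambda(u)$ is $O(\lambda^{1-\alpha})$ in $H^1(Q)$, and $w_t(0)=\Delta u_0+f_\lambda(u_0)$ is $O(\lambda^{1-\alpha})$ in $H_0^1(\Omega)$. Apply the parabolic estimate to $w_t$ and the elliptic estimate to $\Delta w=w_t-f_\lambda(u)$. They show that $w$ is $O(\lambda^{1-\alpha})$ in
$$H^2(0,T;L^2)\cap H^1(0,T;H^2)\cap L^2(0,T;H^3).$$

Let $E$ be Stein's extension in $x$, followed by a higher-order reflection and a cutoff in $t$. On $\mathbb R^D$ we have
$$\|E(u-w)\|_{H^{2,1}}\le C\lambda^{-\alpha},\qquad\|\nabla Ew\|_{H^{2,1}}\le C\lambda^{1-\alpha},\qquad\|\nabla Eu\|\le C.$$
Truncate the Fourier transform of $Eu$ to $|\zeta|\le\lambda$ and apply Theorem 3.6 with $m=\lambda$. We obtain a network $v$ of width at most $C\lambda^d$ such that
$$\|u-v\|_{H^{2,1}(Q)}\le C\lambda^{-\alpha},\qquad\|u-v\|_{L^2(Q)}\le C\lambda^{-1}.$$
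The second bound gives $\|f(u)-f(v)\|_{L^2(Q)}\le C\lambda^{-\alpha}$. By the trace theorem, $J_f(v)\le C\lambda^{-2\alpha}$. Take $\lambda=cN^{1/d}$; for bounded $N$, use $v=0$. $\square$

Finally, we show that the range $\alpha\ge1/3$ cannot be enlarged. We make the level sets of the solution move, most of the time, with velocities from a finite list. Rapid switching between neighbouring velocities gives the correct average, as in the classical chattering construction of control theory. Since the deformation acts on the argument of $u$, the resulting residual does not involve the roughness of $f$.

**Theorem 3.8.** *Let $\sigma=\sigma_*$, $u_0\in C_0^\infty(\Omega)$ and $0<\alpha<1/3$. Put $\kappa=\min\{\alpha/3,(1-3\alpha)/10\}$. Then*
$$\mathcal E_N(\alpha)\le CN^{-2\alpha/(d-\kappa)},\qquad C=C(\Omega,T,u_0,\alpha).$$

*Proof.* For large $\lambda$, put
$$\varepsilon=\lambda^{-\alpha},\qquad R=\lambda^\kappa,\qquad\mu=\lambda/R,\qquad\tau=\varepsilon^2R^{-5},\qquad m=\lambda\varepsilon R^{-2}.$$
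Then $m\le\mu$ and
$$m\tau=\lambda^{1-3\alpha}R^{-7}\ge R^3.\tag{3.14}$$
It suffices to construct a network of width at most $C\lambda^d/R$ with loss at most $C\varepsilon^2$. We call an error *negligible* if it is $O(\lambda^{-k})$ for every $k$.

Mollifying $f$ and subtracting its value at zero changes $J_f^{1/2}$ arbitrarily little, uniformly in $v$. We may therefore assume that $f$ is smooth, with $f(0)=0$, $|f|\le2$ and Hölder seminorm at most $1$. No constant below depends on the derivatives of $f$.

*Step 1: a solution on a larger cylinder.* Let $\Omega_\varepsilon$ be the $\varepsilon$-neighbourhood of $\Omega$, and put $Q_\varepsilon=(-\varepsilon,T+\varepsilon)\times\Omega_\varepsilon$. Let $u$ solve $Lu=f(u)$ in $Q_\varepsilon$, with zero lateral values and $u(-\varepsilon)=u_0$.

The domains $\Omega_\varepsilon$ are uniformly smooth, and the compatibility conditions hold. The $L^p$ estimate followed by the Schauder estimate bounds $u$ uniformly in $C^{2+\alpha,1+\alpha/2}(\bar Q_\varepsilon)$. Extend $u$ to $\mathbb R^D$ with a uniform bound of this kind and with support in a fixed ball.

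In particular, $u$ is Lipschitz, $\nabla u\in C^{\alpha/2}(\mathbb R^D)$, and $\nabla_xu$ is Lipschitz for the distance $|x-x'|+|t-t'|^{1/2}$. Thus $u$ satisfies the initial and boundary conditions of (2.1) up to $O(\varepsilon)$.

*Step 2: deformation of the level sets.* Tile $\mathbb R^D$ by boxes $P$ with spatial sides $r=c_1/R$ and time length $r^2$, where $c_1$ is a small constant. Keep the boxes whose concentric triple $3P$ lies in $Q$. They cover $Q_\varepsilon$ up to measure $O(1/R)$.

Call a kept box *flat* if $\max_i|u_{x_i}|\le1/R$ at its centre. For every other kept box, there is an index $i$ with $|u_{x_i}|\ge1/(2R)$ on $3P$. Both $u_t$ and $u_{x_i}$ solve $Lp=f'(u)p$. Hence their quotient $w=u_t/u_{x_i}$ satisfies an equation that does not contain $f'$:
$$Lw=2\frac{\nabla_xu_{x_i}}{u_{x_i}}\cdot\nabla_xw,\qquad|w|\le CR\quad\text{in }3P.$$
After parabolic rescaling of $P$ to unit size, the drift has bounded Hölder norm. The interior Schauder estimate gives
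$$|\nabla_xw|\le CR^2,\qquad|w_t|+|\nabla_x^2w|\le CR^3\quad\text{in }2P.\tag{3.15}$$

Let $P^\circ$ be the concentric open box with all sides shortened by the factor $1-1/R$. Choose a smooth cutoff $0\le\chi\le1$, supported inside $P$ and equal to $1$ on $P^\circ$, such that
$$|\nabla_x\chi|\le CR^2,\qquad|\chi_t|\le CR^3,\qquad|\nabla_x^2\chi|\le CR^4.$$
Let $s(y)$ be the convolution of $\lfloor y\rfloor$ with an even mollifier supported in $[-1/R,1/R]$. The function $s(y)-y+\frac12$ is $1$-periodic with mean zero. It has a periodic primitive $Y$ with $|Y|+|Y'|\le C$ and $|Y''|\le CR$.

On each non-flat kept box, define
$$\Theta=\frac t\tau+\frac w\varepsilon,\qquad\eta=\tau\varepsilon\chi\big(Y(\Theta)-Y(t/\tau)\big),\qquad v(t,x)=u(t,x+\eta\,\mathbf e_i).$$
Put $v=u$ elsewhere. By (3.15),
$$|\eta|\le C\tau\varepsilon,\qquad|\nabla_x\eta|\le C\tau R^2,\qquad|\nabla_x^2\eta|\le C\tau R^5/\varepsilon=C\varepsilon,$$
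$$\eta_t=\chi\big(\varepsilon s(\Theta)-\varepsilon s(t/\tau)-w\big)+O(\tau R^3)=O(\varepsilon).\tag{3.16}$$
Evaluating the derivatives of $u$ at the shifted point, we obtain
$$Lv-f(v)=u_{x_i}L\eta-2\nabla_xu_{x_i}\cdot\nabla_x\eta-u_{x_ix_i}|\nabla_x\eta|^2=O(\varepsilon).\tag{3.17}$$
In the rest of $Q_\varepsilon$ the residual is zero.

Consider the points of $P^\circ$ where both $\Theta$ and $t/\tau$ are farther than $1/R$ from $\mathbb Z$. There $n=s(\Theta)-s(t/\tau)$ is a locally constant integer with $|n|\le CR/\varepsilon$. Assign to such a point the vector $\nu=(1,-\varepsilon n\,\mathbf e_i)$. By (3.15) and (3.16),
$$\nu\cdot\nabla v=u_{x_i}\big(w(t,x+\eta\,\mathbf e_i)+\eta_t-\varepsilon n-\varepsilon n\eta_{x_i}\big)=O(\tau R^3).$$
To the interior points of flat boxes, assign $\nu_0=(0,\varepsilon R^{-1}\mathbf e_1)$.

Let $\mathcal V$ consist of $\nu_0$ and all assigned vectors, and let $G_\nu$ be the set of points assigned $\nu$. These sets are open and disjoint, and
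$$|\nu\cdot\nabla v|\le\frac{Cm}\lambda\ \text{ on }G_\nu,\qquad|\nu|\le CR,\qquad\sum_{\nu\in\mathcal V}\Big(1+\frac1{|\nu|}\Big)\le\frac{CR}\varepsilon.\tag{3.18}$$

Put $\delta=\tau/R$. Let $G^\circ$ be the set of points whose closed $\delta$-ball lies in a single $G_\nu$. In a non-flat box, $|\nabla\Theta|\le C/\tau$. Hence a point of $P^\circ$ belongs to $G^\circ$ unless it is within $\delta$ of $\partial P^\circ$, or one of $\Theta$, $t/\tau$ is within $C/R$ of $\mathbb Z$. Since $\Theta_t\ge1/(2\tau)$ and $\tau\le r^2$, integration in $t$ shows that the exceptional points occupy a fraction $O(1/R)$ of the box. Therefore
$$|Q_\varepsilon\setminus G^\circ|\le C/R.\tag{3.19}$$

*Step 3: the spectrum of $f(v)$.* The function $F=f(v)$ is bounded in $C^\alpha(\mathbb R^D)$ and is supported in a fixed ball. Let $F_0$ be its convolution with a Schwartz kernel of integral $1$, scaled to have spectrum in $\{|\zeta|\le\mu\}$. Put
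$$F_1=F-F_0,\qquad\tilde F=F_0+1_{Q_\varepsilon}F_1.$$
Then $|F_1|\le C\varepsilon R^\alpha$, and $\tilde F=F$ on $Q_\varepsilon$. Define
$$\Gamma=\{|\zeta|\le\lambda:\ |\zeta\cdot\nu|\le m\text{ for some }\nu\in\mathcal V\}.$$
Because $\nu_0\in\mathcal V$, this set contains $\{|\zeta|\le\mu\}$. We claim that
$$\|(\tilde F)^\wedge\|_{L^2(\mathbb R^D\setminus\Gamma)}\le C\varepsilon.\tag{3.20}$$

Take a Schwartz function $k$ on $\mathbb R$ with integral $1$ and spectrum in $[-1,1]$. The operator
$$M_\nu g(z)=\int k(h)g(z+h\nu/m)\,dh$$
produces functions with spectrum in $\{|\zeta\cdot\nu|\le m\}$. Let $M_\nu'$ be the same integral restricted to $|h|\le cR$. The operator norm of $M_\nu-M_\nu'$ is negligible. By (3.14), the shifts in $M_\nu'$ have length at most $\delta/4$ if $c$ is small.

Let $G_\nu'$ consist of the points farther than $\delta/2$ from the complement of $G_\nu$. Put $g_\nu=M_\nu'(1_{G_\nu'}F_1)$. This function vanishes outside $G_\nu$ and is bounded by $C\varepsilon R^\alpha$.

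Let $z\in G^\circ\cap G_\nu$. For $|z'-z|\le\delta/2$ and $|h|\le cR$, (3.18) gives
$$|F(z'+h\nu/m)-F(z')|\le C\varepsilon|h|^\alpha.$$
Since $\mu\delta\ge R^2$, the same bound holds for $F_0$ at $z$, up to a negligible error. Thus $g_\nu(z)=F_1(z)+O(\varepsilon)$. By (3.19),
$$\Big\|1_{Q_\varepsilon}F_1-\sum_\nu g_\nu\Big\|\le C\varepsilon+C\varepsilon R^{\alpha-1/2}\le C\varepsilon.$$
Hence $\tilde F$ is within $C\varepsilon$ of $F_0+\sum_\nu M_\nu(1_{G'_\nu}F_1)$, whose spectrum lies in the union of the slabs $\{|\zeta\cdot\nu|\le m\}$.

For $y\in\mathbb R^D$ with $|y|\le1/\lambda$, we also have
$$\|\tilde F(\cdot+y)-\tilde F\|\le C\varepsilon+C\varepsilon R^\alpha\lambda^{-1/2}\le C\varepsilon.$$
Averaging the square over $y$ and using Plancherel's theorem, we find that the frequencies $|\zeta|>\lambda$ contribute at most $C\varepsilon$ to the norm. This proves (3.20).

*Step 4: the network.* Convolve the indicator of the $m$-neighbourhood of $\Gamma$ with an even mollifier of radius $m$. Let $\Pi$ be the Fourier multiplier with this symbol. The symbol is even, takes values in $[0,1]$, equals $1$ on $\Gamma$, and vanishes outside the $2m$-neighbourhood of $\Gamma$. The kernel of $\Pi$ is bounded by $C_k\lambda^D(1+m|z|)^{-k}$ for every $k$. Put $V=\Pi v$.

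By (3.17), $Lv=\tilde F+g_1+g_2$, where $\|g_1\|\le C\varepsilon$, $\|g_2\|\le C$, and $g_2=0$ on $Q_\varepsilon$. Since $m\varepsilon\ge R^3$, the function $\Pi g_2$ is negligible on $Q$. Thus (3.20) gives
$$\|L(v-V)\|_{L^2(Q)}\le C\varepsilon.$$

The gradient $\nabla v$ is the composition of $\nabla u\in C^{\alpha/2}$ with a uniformly Lipschitz map, plus a term $O(\varepsilon)$. Both terms have support in a fixed ball. Since the symbol of $\Pi$ equals $1$ for $|\zeta|\le\mu$,
$$\|\nabla(v-V)\|\le C\mu^{-\alpha/2},\qquad\|v-V\|\le C\mu^{-1-\alpha/2}\le C/\lambda.$$
The last inequality uses $\kappa\le\alpha/3$. It follows that $\|f(v)-f(V)\|_{L^2(Q)}\le C\varepsilon$ and
$$\|v-V\|^2_{L^2(\partial Q)}\le C\|v-V\|\,\|v-V\|_{H^1}\le C/\lambda\le C\varepsilon^2.$$
Since $v=u$ on $\partial Q$, Step 1 and (3.17) now give $J_f(V)\le C\varepsilon^2$.

Partition the spectrum of $V$ into symmetric pieces contained in the sets
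$$\{|\zeta|\le3\lambda,\ |\zeta\cdot\nu|/|\nu|\le m_\nu\},\qquad m_\nu=2m+m/|\nu|\in[m,3\lambda].$$
Apply Theorem 3.6 to each piece. We obtain a network at negligible $C^2(\bar Q)$-distance from $V$, so its loss is at most $C\varepsilon^2$. By (3.18), its width is at most
$$C\lambda^{d-1}\sum_\nu m_\nu\le C\lambda^{d-1}\frac{mR}\varepsilon=C\lambda^{d-\kappa}.\qquad\square$$

*Remark.* Let $\alpha<1/3$, $\sigma=\sigma_*$ and $0\ne u_0\in C_0^\infty(\Omega)$. Take the smooth function (3.12) with $\lambda=C_2N^{1/d}$, for which the solution $u$ is unique. By (3.13), every $v\in W^N$ satisfies $\|Lv-f(u)\|^2_{L^2(Q)}\ge cN^{-2\alpha/d}$. By Theorem 3.8, some $v\in W^N$ satisfies $J_f(v)\le CN^{-2\alpha/(d-\kappa)}$. Thus, below the critical exponent, no estimate of the loss that contains the term $\|L(u-v)\|_{L^2(Q)}^2$ can give the optimal order.

## References

[1] B. Bojarski and P. Hajłasz, Pointwise inequalities for Sobolev functions and some applications. *Studia Math.* **106** (1993), 77–92.

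[2] T. De Ryck and S. Mishra, Generic bounds on the approximation error for physics-informed (and) operator learning. *Preprint* arXiv:2205.11393.

[3] R. Eldan and O. Shamir, The power of depth for feedforward neural networks. *Proc. Mach. Learn. Res.* **49** (2016), 907–940.

[4] M. Filipkovska, J. J. Marín, I. Oner, F. Periago and K. Rykaczewski, Distance-residual physics-informed neural networks: a deep learning framework for differential and partial differential inclusions. *Preprint* arXiv:2609.32043.

[5] O. V. Kapustyan, I. I. Korol, O. N. Nesterenko and V. O. Skrynyk, Deep neural network approach for parabolic PDEs with nonsmooth interaction functions. *Mem. Differ. Equ. Math. Phys.* **97** (2026), 71–80.

[6] V. N. Konovalov, D. Leviatan and V. E. Maiorov, Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions. *J. Approx. Theory* **152** (2008), 20–51.

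[7] O. A. Ladyženskaja, V. A. Solonnikov and N. N. Ural'ceva, *Linear and Quasi-Linear Equations of Parabolic Type*. American Mathematical Society, Providence, 1968.

[8] B. F. Logan, The uncertainty principle in reconstructing functions from projections. *Duke Math. J.* **42** (1975), 661–706.

[9] A. K. Louis, Ghosts in tomography – the null space of the Radon transform. *Math. Methods Appl. Sci.* **3** (1981), 1–10.

[10] V. E. Maiorov, On best approximation by ridge functions. *J. Approx. Theory* **99** (1999), 68–94.

[11] V. Maiorov and A. Pinkus, Lower bounds for approximation by MLP neural networks. *Neurocomputing* **25** (1999), 81–91.

[12] K. I. Oskolkov, Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas. *Proc. Steklov Inst. Math.* **219** (1997), 265–280.

[13] A. Pinkus, Approximation theory of the MLP model in neural networks. *Acta Numer.* **8** (1999), 143–195.

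[14] H. Schaeffer, Neural network approximation and structural complexity of semilinear PDEs with lower bounds. *Preprint* arXiv:2610.40384.

[15] J. Sirignano and K. Spiliopoulos, DGM: a deep learning algorithm for solving partial differential equations. *J. Comput. Phys.* **375** (2018), 1339–1364.

[16] L. Venturi, S. Jelassi, T. Ozuch and J. Bruna, Depth separation beyond radial functions. *J. Mach. Learn. Res.* **23** (2022), 1–56.
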